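# No Rate Constant Characterizes Learning from Overlapping Data Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data often come from several providers, each of which samples only part of a population. Kleinberg, Saberi, Tan and Velegkas recently determined which families of providers allow a distribution on $n$ points to be learned to accuracy $\varepsilon$. The rates they obtain all have the form $F/\varepsilon^2$ up to logarithms, with $F$ between $n$ and $n^2$. This leaves the problem of identifying $F$ for an arbitrary family. We show that no such parameter exists. We construct families that need only $O(n/\varepsilon^2)$ queries when $\varepsilon$ is polynomially small, as if unbiased data were available, but need $\Omega(n^{25/24})$ queries at constant accuracy. Informative overlaps exist for every target distribution, yet locating them is a hard search problem. We also prove that it is NP-hard to tell families of nearly linear complexity from families of nearly quadratic complexity, even when every provider covers at most three points.

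## 1. Introduction

In the basic problem of distribution learning, one observes independent draws from an unknown distribution $p$ on $[n]=\{1,\dots,n\}$ and must approximate $p$ within total variation distance $\varepsilon$. The number of observations required is of order $n/\varepsilon^2$. One parameter therefore describes the difficulty of the problem at every accuracy. This article asks whether that remains true under selection bias. In the model of Kleinberg, Saberi, Tan and Velegkas [7], the learner is given a family $\mathcal S$ of subsets of $[n]$, the *providers*. At each step it chooses $S\in\mathcal S$ and receives one draw from $p(\cdot\mid S)$. The masses $p(S)$ are unknown and must be inferred from overlaps.

Recovering a distribution from overlapping biased samples is a classical subject. Vardi [13] and Gill, Vardi and Wellner [6] related identifiability to the connectivity of an overlap graph and developed the asymptotic theory. Clémençon and Laforgue [5] obtained finite-sample guarantees by keeping only overlaps above a threshold and propagating bounds along paths, a technique also used in our upper bound. Micaletto [9] bounds the error on normalizing constants through effective resistances. These guarantees depend on the overlaps under the unknown target. In the conditional sampling model [2, 3], by contrast, every subset may be queried. When every pair may be queried, all conditional distributions can be learned with a nearly linear number of queries by multiplying estimated ratios [4].

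The closest work is [7], which treats arbitrary families and worst-case targets. It shows that learning is possible exactly when every two points share a provider, and that the complexity then lies between $\Omega(n/\varepsilon^2)$ and $\widetilde O(n^2/\varepsilon^2)$. It also gives a sufficient condition for the nearly linear rate, and realizes every rate $\widetilde\Theta(n^\alpha/\varepsilon^2)$ with $1<\alpha<2$. The complexity of a general family is left undetermined. Which structural parameter $F(\mathcal S)$ makes it equal to $\widetilde\Theta(F(\mathcal S)/\varepsilon^2)$?

We prove that there is none (Theorem 1 and Corollary 1). The constant that governs high accuracy can be polynomially smaller than the cost of reaching constant accuracy. Gaps between asymptotic and finite-sample complexity are known for instance-dependent bounds in adaptive sampling [10, 14]. Here both quantities are worst cases over *all* distributions, so the hard instances cannot be isolated by a promise: the family must be easy at high accuracy for every target. One could still hope to compute the complexity separately at each accuracy. Theorem 2 shows that even approximating it within a factor $n^{1-\gamma}$, for any fixed $\gamma>0$, is NP-hard. By the bounds of [7], this factor is essentially the largest possible.

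Section 2 sets out the model and the way overlaps are measured. Section 3 contains the construction and the main results. The longer proofs are collected in the Appendix.

## 2. Background and Preliminaries

For a vector $g$ and a set $B$, we write $g(B)=\sum_{x\in B}g(x)$, and we identify a point with its singleton. The letters $K$ and $\kappa$ denote large and small absolute constants, which may change from line to line. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute too.

### 2.1. Data Providers – The Statistical Framework

A query to $S\in\mathcal S$ returns an independent draw from $p(\cdot\mid S)$. As in [7], the draw is uniform on $S$ if $p(S)=0$. Let $q(\mathcal S,\varepsilon)$ be the least $T$ for which some adaptive randomized learner, making at most $T$ queries, outputs $\hat p$ such that

$$\mathbb P\{d_{\rm TV}(\hat p,p)\le\varepsilon\}\ge 2/3\qquad\text{for every distribution }p\text{ on }[n].$$

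All our families satisfy the learnability condition of [7].

**Assumption 1.** Every two points of $[n]$ belong to a common member of $\mathcal S$.

### 2.2. Comparing Masses – Links and Chains

Let $g$ be a positive weight vector. A *link* between two nonempty sets $B,B'$, called its *ends*, is a provider $S$ that contains both. Its *cost* is

$$\frac{g(S)}{\min\{g(B),g(B')\}}.$$

When $g=p$, about $\mathrm{cost}/\eta^2$ queries to $S$ estimate $p(B)/p(B')$ with relative error $\eta$. A *chain* from $B_0$ to $B_\ell$ is a sequence of links between $B_0$ and $B_1$, then $B_1$ and $B_2$, and so on.

**Example 1 (A switch).** Let $f,f'$ have weight $1$, let $t,t'$ have weight $c^{-2}$, and let $z$ have an unknown weight of at most $1$. The providers are $\{f,z\}$, $\{z,f'\}$ and $\{t,t',z\}$. If $g(z)>1/c$, then $f$ and $f'$ are joined through $z$ by links of cost $O(c)$. Otherwise $t$ and $t'$ are joined by a link of cost $O(c)$. One of the two comparisons is always cheap, but which one depends on the target.

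We will wire many switches according to a tautology, so that a cheap chain always exists. The main difficulty is that the target need not give the other points the weights assumed in Example 1. The construction must ensure that any substantial departure from these weights creates a cheap chain elsewhere.

## 3. Sample Complexity of General Provider Families

Section 3.1 defines a family $\mathcal S_M$. Section 3.2 shows that it contains cheap chains for every target, and Section 3.3 that they are hard to find. Section 3.4 treats the computational question.

### 3.1. Construction of the Family

Let $M$ be a large even integer, and set
$$c=M^{12},\qquad m=M^{10}.$$

**The tautology.** There is a constant $d\ge3$ such that, for every large even $m$, some $d$-regular graph $H$ on $m$ vertices has the following property: every set $W$ of at most $m/2$ vertices has at least $|W|$ outgoing edges [1]. We use Tseitin's parity constraints on $H$ [11, 12].

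Each edge carries a Boolean variable. One vertex is declared odd and the others even. An assignment $\xi$ *violates* a vertex if the sum of the variables at that vertex has the wrong parity. Since each edge is counted twice, every assignment violates some vertex.

A *term* is an ordered conjunction of $d$ literals that describes a violating assignment of the edges at one vertex. There are $m2^{d-1}$ terms, and every assignment satisfies at least one.

**The domain.** It consists of a *reservoir* $Y$ and of $c$ *modules*, all disjoint.

The reservoir is the disjoint union of $Y_0,\dots,Y_3$, each of size $c^2$. Each module $\Gamma$ contains five disjoint layers $X_0,\dots,X_4$ of size $c$, whose union is its *backbone*. It also contains the following *special* points:

- one *junction* $t_v$ for each variable $v$;
- for each term, *switches* $z_1,\dots,z_d$, one per literal, and *relays* $f_1,\dots,f_{d-1}$;
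- one further relay $e$, which serves as $f_d$ for every term.

A module has $O(m)$ special points. For large $M$ we thus have $|\Gamma|\le6c$ and $9c^2\le n\le10c^2$.

Cut $Y$ arbitrarily into $4c$ pieces of size $c$. These pieces and the modules are called *cells*. The $5c$ cells partition the domain.

Each point has a *nominal weight*. These weights serve to define the family and the hard targets. They are not a restriction on $p$.

| Point | in $X_j$ | in $Y_j$ | relay | junction | switch |
|---|---|---|---|---|---|
| Nominal weight | $M^{-10j}$ | $M^{-10j-11}$ | $M^{-11}$ | $M^{-27}$ | $M^{-14}$ (on) or $M^{-24}$ (off) |

For $0\le j\le3$, let $E_j$ be the set of points, from all modules, whose nominal weight is at most $M^{-10j}$. For a switch we use the larger value. Thus $E_0$ contains all module points, and $E_1$ contains all those outside the layers $X_0$.

**The providers.** The family $\mathcal S_M$ contains the *ordinary* sets in the table below, for every module $\Gamma$ and every $0\le j\le3$. Layers and special points in a row belong to the same module. Each set has a designated *core*, which is used in the lower bound.

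| | Set | Core | Nominal mass of core | Nominal mass of rest |
|---|---|---|---|---|
| S1 | a union of one or two reservoir cells; a pair in the backbone; $X_1$; $\{e,y\}$ with $y\in Y_1$ | whole set | | $0$ |
| S2 | $\Gamma$; $\Gamma\cup\{u\}$ with $u\in Y\cup E_1$ | backbone | $\ge M^{12}$ | $O(M^{-1})$ |
| S3 | $Y_j\cup\{u,u'\}$ with $u,u'\in E_j$ | $Y_j$ | $M^{13-10j}$ | $\le2M^{-10j}$ |
| S4 | $\{a,y\}$ with $a\in X_l$, $y\in Y_j$, $l<j$ | $a$ | $\ge M^{10-10j}$ | $M^{-11-10j}$ |
| S5 | $X_{j+1}\cup\{a,y\}$ with $a\in X_j$, $y\in Y_j$ | $X_{j+1}\cup\{a\}$ | $\ge M^{2-10j}$ | $M^{-11-10j}$ |
| S6 | $X_1\cup\{u\}$ with $u$ special | $X_1$ | $M^2$ | $\le M^{-11}$ |
| S7 | $\{f,a,y\}$ with $f$ a relay, $a\in X_3$, $y\in Y_2$ | $f$ | $M^{-11}$ | $\le2M^{-30}$ |
| S8 | $\{t,a,y\}$ with $t$ a junction, $a\in X_4$, $y\in Y_3$ | $t$ | $M^{-27}$ | $\le2M^{-40}$ |
| S9 | $\{u,u'\}$ with $u\in X_1\cup\{e\}$, and $u'$ a junction or in $X_3\cup Y_2$ | $u$ | $\ge M^{-11}$ | $\le M^{-27}$ |

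For the $h$-th switch $z_h$ of each term in each module, the family also contains the following sets.

- The *switch pairs* $\{f_{h-1},z_h\}$ and $\{z_h,f_h\}$, where $f_0$ ranges over $X_1$. The core is the point other than $z_h$.
- The *switch triples* $\{z_h,t_v,u\}$, where $v$ is the variable of the $h$-th literal. The point $u$ ranges over $X_3$ if this literal is positive, and over $Y_2$ if it is negative. The core is $z_h$.

The family has $O(n^3)$ members. Rows S1, S2 and S3 (with $j=0$) ensure Assumption 1.

### 3.2. Existence of Cheap Chains and Learning at High Accuracy

Set $L=2d+3$. The following structural result holds for every weight vector, however far it is from the nominal weights.

**Proposition 1.** *Let $g$ be a positive probability vector and let $\theta\in(0,1]$. The cells with mass in $(\theta/2,\theta]$ can be split into $O(1)$ groups with the following property. Any two cells of a group are joined by a chain of $O(1)$ links, each of cost $O(c+1/\theta)$, whose ends all have mass at least $\theta/n^L$.*

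*Proof.* Let $y_j$ be a heaviest point of $Y_j$, with weight $w_j$, so that $g(Y_j)\le c^2w_j$. Fix a module $\Gamma$. Let $a_j$ be a heaviest point of its layer $X_j$, with weight $x_j$, so that $g(X_j)\le cx_j$.

Call a link *cheap* if its cost is at most $6c$. Call a set *reachable* if it is joined to $\Gamma$ by at most $L$ cheap links. We claim that $\Gamma$ has one of the following types, for some $j\in\{0,\dots,3\}$.

- **(A)** Some point of $\Gamma$ is heavier than $a_0$.
- **(B$_j$)** $w_j\ge g(\Gamma)/(6c)$.
- **(C$_j$)** The point $y_j$ is reachable.
- **(D$_j$)** Some reachable point $u\in\Gamma\cap E_j$ satisfies $g(u)\ge g(Y_j)/c$.

Suppose it has none. All chains built in Steps 1–3 have at most $L$ links. Since (A) and (B$_j$) fail, $w_j<g(\Gamma)/(6c)\le x_0$ for every $j$, and $a_0$ is reachable through the provider $\Gamma$. Since (D$_j$) fails,

$$g(u)<cw_j\quad\text{for every reachable }u\in\Gamma\cap E_j.\tag{1}$$

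*Step 1: the layers.* We show by induction that $a_0,\dots,a_4$ are reachable and that

$$w_j<x_j<cw_j,\qquad w_j<x_{j+1}<cw_j\qquad(0\le j\le3).\tag{2}$$

Assume that $a_0,\dots,a_j$ are reachable and that (2) holds for indices below $j$. Then $x_{l+1}>x_l/c$ for $l<j$. Inequality (1) gives $x_j<cw_j$.

Suppose $w_j<x_l$ for some $l<j$. If $w_j\ge x_l/c$, the pair $\{a_l,y_j\}$ of row S4 is a cheap link, which gives (C$_j$). Hence $w_j<x_l/c<x_{l+1}$. Starting from $w_j<x_0$, we obtain $w_j<x_j$.

Row S5 links $a_j$ to $y_j$ at cost at most $c+1+g(X_{j+1})/w_j$. This link is not cheap, so $g(X_{j+1})>cw_j$. Therefore $x_{j+1}>w_j>x_j/c$.

Let $l\le j$ be the largest index with $x_l\ge x_{j+1}$. It exists because (A) fails. Then $x_l\ge x_{j+1}\ge x_{l+1}>x_l/c$, so the pair $\{a_l,a_{j+1}\}$ is a cheap link. Thus $a_{j+1}$ is reachable, and (1) gives $x_{j+1}<cw_j$. This completes the induction.

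Write $w=w_1$. From (2) we get
$$w<x_1<cw,\qquad x_3>w_2>w/c,\qquad w_3>w/c^2.$$

*Step 2: the special points.* Suppose a special point $u$ has $g(u)\ge cw$. Then
$$g(X_1)/c\le x_1<g(u)\le x_0<c\,g(X_1).$$
The chain $a_1,X_1,u$ (rows S1 and S6) is cheap, which contradicts (1). So every special point has weight less than $cw$.

For a relay $f$, row S7 links $a_3$ to $y_2$ at cost at most $c+1+g(f)/w_2$. This link is not cheap, so $g(f)>cw_2>w$. Likewise, row S8 gives $g(t)>cw_3>w/c$ for every junction $t$. In particular,

$$a_1\text{ and all relays have weights in }(w,cw).\tag{3}$$

It follows that $\{e,y_1\}$ is a cheap link.

Now let $u$ be a junction, $a_3$ or $y_2$. Its weight is less than $cw$: for $a_3$ this follows from (1), and for $y_2$ from $w_2<x_2<cw$. If $g(u)>w$, the chain $a_1,u,e,y_1$ (rows S9 and S1) is cheap, which gives (C$_1$). Hence

$$a_3,\ y_2\text{ and all junctions have weights in }(w/c,w].\tag{4}$$

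*Step 3: the tautology.* Call a switch *heavy* if its weight exceeds $w$, and *light* otherwise.

If all switches of some term are heavy, then (3) shows that the chain $a_1,z_1,f_1,\dots,z_d,e,y_1$ is cheap. This gives (C$_1$). So every term has a light switch.

If the literals $v$ and $\neg v$ both have a light switch, then (4) shows that the two corresponding triples form a cheap chain $a_3,t_v,y_2$. This gives (C$_2$).

Consequently, some assignment falsifies every literal that has a light switch. That assignment satisfies no term, which is impossible. The claim follows.

*Step 4: the groups.* Consider the cells with mass in $(\theta/2,\theta]$. The reservoir cells form one group, by row S1. Assign one type to each module, and let $\Gamma,\Gamma'$ have the same type.

- For type (A), let $u$ be a heaviest point of $\Gamma$. Then $u\in E_1$ and $g(u)\ge\theta/(12c)$. The chain $\Gamma,u,\Gamma'$ of row S2 has costs $O(c)$.
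- For type (B$_j$), we have $\theta/(12c)\le w_j\le1$. The chain $\Gamma,y_j,\Gamma'$ of row S2 has costs $O(c+1/\theta)$.
- For type (C$_j$), concatenate the two chains to $y_j$.
- For type (D$_j$), the witnesses $u$ have weights between $\theta/(2(6c)^L)$ and $\theta$. Split these modules into $O(1)$ groups in which the witnesses' weights are within a factor $c$. Row S3 links two witnesses of a group at cost at most $2c+1$.

Every end used has mass at least $\theta/(2(6c)^L)\ge\theta/n^L$. ∎

A learner that knows $p$ up to constant factors can select these chains and estimate the ratios along them. Obtaining that rough knowledge by brute force gives the following bound, proved in Appendix A.1.

**Proposition 2.** *For every $\varepsilon\in(0,1)$,*
$$q(\mathcal S_M,\varepsilon)\le K\left(\frac n{\varepsilon^2}+\frac{n^{L+5}\log n}{\varepsilon}\right).$$

### 3.3. The Cost of Finding the Chains

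Consider now a target close to the nominal weights, whose switches encode a hidden assignment in each module. The learner has two ways to find the mass of a module. It can wait for a draw outside the core of an ordinary set, which takes about $M^{13}$ queries. Or it can search for the satisfied term, which requires reading $\Omega(M^{10})$ switches at about $M^3$ queries each. There are $M^{12}$ modules to handle. Appendix A.2 turns this count into a bound for all learners.

**Proposition 3.** *We have $q(\mathcal S_M,1/100)\ge\kappa M^{25}$.*

Since $n\asymp M^{24}$, Propositions 2 and 3 give our main result, with $b=L+5$.

**Theorem 1.** *There are absolute constants $b,K,\kappa>0$ with the following property. For infinitely many $n$, some family $\mathcal S$ of $O(n^3)$ subsets of $[n]$ satisfies Assumption 1 and*

$$q(\mathcal S,\varepsilon)\le\frac{Kn}{\varepsilon^2}\quad\text{for all }\varepsilon\le n^{-b},\qquad\text{whereas}\qquad q(\mathcal S,1/100)\ge\kappa\,n^{25/24}.$$

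The upper bound is optimal, since $\Omega(n/\varepsilon^2)$ queries are needed even when every subset is a provider [7, Theorem 4.1].

**Corollary 1.** *No function $F$ satisfies*
$$q(\mathcal S,\varepsilon)=\frac{F(\mathcal S)}{\varepsilon^2}\,(n/\varepsilon)^{\pm o(1)}$$
*uniformly over all $\varepsilon\le1/100$ and all families satisfying Assumption 1. In particular, no characterization $\widetilde\Theta(F(\mathcal S)/\varepsilon^2)$ exists.*

*Proof.* For the families of Theorem 1, taking $\varepsilon=n^{-b}$ would give $F(\mathcal S)\le n^{1+o(1)}$. Taking $\varepsilon=1/100$ would give $F(\mathcal S)\ge n^{25/24-o(1)}$. ∎

**Remark 1 (Local lower bounds).** The proof of Proposition 2 shows that, given a coordinatewise constant-factor approximation of $p$, $O(n/\varepsilon^2)$ queries suffice at *every* accuracy. Thus no argument based on constant-factor perturbations of one distribution can establish the true complexity of $\mathcal S_M$.

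### 3.4. Hardness of Approximating the Sample Complexity

Let $G$ be a graph on $n-1$ vertices with independence number $\alpha\ge2$, and add a point $*$. Let $\mathcal S_G$ consist of the edges of $G$ and of all sets of at most three points that contain $*$. Assumption 1 holds. The next result is proved in Appendix A.3.

**Proposition 4.** *For every $\varepsilon\le1/100$,*
$$\frac{\kappa\,\alpha^2}{\varepsilon^2}\le q(\mathcal S_G,\varepsilon)\le\frac{K\alpha\,n\log^3n}{\varepsilon^2}.$$

For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\le N^\delta$ from those with $\alpha\ge N^{1-\delta}$ [15]. Taking $\delta=\gamma/3$ gives the following.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Given a family of sets of size at most three that satisfies Assumption 1, it is NP-hard to distinguish between these two cases:*

- *$q(\mathcal S,\varepsilon)\le n^{1+\gamma}/\varepsilon^2$ for all $\varepsilon\le1/100$;*
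- *$q(\mathcal S,\varepsilon)\ge n^{2-\gamma}/\varepsilon^2$ for all $\varepsilon\le1/100$.*

## 4. Conclusion

Whether a family of providers permits learning can be checked pair by pair. Its sample complexity has no comparable description. It is not a constant of the family divided by $\varepsilon^2$, because finding the useful overlaps can cost polynomially more than using them. Unless P = NP, no efficiently computable quantity approximates it within $n^{1-\gamma}$, even one that depends on $\varepsilon$. We do not claim that the exponent $25/24$ is optimal, and the largest possible gap between the two accuracy regimes remains open.

## Appendix A. Technical Proofs

### A.1. Proof of Proposition 2

It suffices to obtain expected error $O(\varepsilon)$ for small $\varepsilon$, conditionally on an event of probability at least $0.99$. Markov's inequality and a rescaling of $\varepsilon$ then conclude. Set $\tau=\varepsilon/n^{L+3}$.

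**Lemma 1.** *Under Assumption 1, $O(n^2\log n/\tau)$ queries produce, with probability at least $0.99$, a probability vector $g$ such that $g(x)\asymp p(x)+\tau$ for all $x$.*

*Proof.* For each pair of points, query a provider $S$ containing it $N=\lceil K\log n/\tau\rceil$ times. Apply Bernstein's inequality and a union bound. With probability at least $0.99$, whenever $p(S)>0$, the count $N_x$ of each point $x$ of the pair satisfies

$$\left|\frac{p(S)N_x}{N}-p(x)\right|\le\frac{p(x)}2+\frac\tau{16}.\tag{5}$$

Choose a point $x^*$ whose count, in each of its pairs, is at least a quarter of its opponent's count. Let $p_{\max}=\max_xp(x)\ge\tau$. By (5), a heaviest point has rescaled count at least $7p_{\max}/16$, and its opponent at most $25p_{\max}/16$. So $x^*$ exists. Comparing $x^*$ with a heaviest point gives $p(x^*)\ge p_{\max}/32\ge\tau$.

Let $R_x=N_x/N_{x^*}$ in the pair $\{x,x^*\}$, and let $R_{x^*}=1$. By (5),
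$$\frac{8p(x)-\tau}{25}\le p(x^*)R_x\le\frac{24p(x)+\tau}{7}.$$
Thus $p(x^*)\sum_xR_x\asymp1$. The normalization of the vector $\big(\tau+R_x/\sum_yR_y\big)_x$ is a suitable $g$. ∎

Condition on this event. Then $p(B)\asymp g(B)$ whenever $g(B)\ge n^2\tau$.

Classify the cells according to the power of two $\theta$ for which their $g$-mass lies in $(\theta/2,\theta]$. Discard the classes with $\theta<\varepsilon/c$. Their total $p$-mass is $O(\varepsilon)$. Apply Proposition 1 to each remaining class, and choose a *center* cell in each group.

Let $o$ be a heaviest point under $g$. Join each center $V$ to $o$ by the chain $V,u,o$, where $u$ is a heaviest point of $V$. The second link exists by Assumption 1. Since $g(u)\ge\theta/(12c)$, both links cost $O(c/\theta)$.

Every retained cell is now joined to $o$ by $O(1)$ links. All their ends have $g$-mass at least $\theta/n^L\ge n^2\tau$.

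*Estimating one link.* Query its provider $S$ a number $N$ of times. For each end $B$, project the empirical frequency of $B$ onto the interval $[g(B\mid S)/K,\,Kg(B\mid S)]$, which contains $p(B\mid S)$. The logarithmic error of the result is bounded by a constant. By the binomial variance formula, its expected absolute value is $O\big((N\,g(B\mid S))^{-1/2}\big)$.

Multiplying the estimated ratios along the chains gives an estimate $\hat r(V)$ of $p(V)/p(o)$ for each retained cell. Its expected relative error is at most a constant times the sum of $\sqrt{\mathrm{cost}/N}$ over the links used. We now bound $\mathbb E\sum_V|p(o)\hat r(V)-p(V)|$.

*Links from cells to centers.* For a cell $V$ of class $\theta_V$, use $\lceil c(c\theta_V+1)/\varepsilon^2\rceil$ queries per link. There are $5c$ cells and $\sum_V\theta_V\le2$, so this takes $O(c^2/\varepsilon^2)$ queries. By the Cauchy–Schwarz inequality, the contribution to the error is
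$$O(1)\sum_V\theta_V\,\frac{\varepsilon}{\sqrt{c\theta_V}}=O(\varepsilon).$$

*Links from centers to $o$.* Let $\lambda_\theta=\min\{c\theta,1/(c\theta)\}^{1/3}$. The sum of $\lambda_\theta$ over powers of two is $O(1)$. For a center of class $\theta$, use $\lceil c^2\lambda_\theta/\varepsilon^2\rceil$ queries per link. Its group has mass $O(\min\{1,c\theta\})$, and so contributes an error
$$O(1)\min\{1,c\theta\}\frac{\varepsilon}{\sqrt{c\theta\lambda_\theta}}=O(\varepsilon\lambda_\theta).$$
Each class has $O(1)$ groups. The totals are again $O(c^2/\varepsilon^2)$ queries and $O(\varepsilon)$ error.

*Inside the cells.* Query each retained cell $V$ a further $N_V=\lceil n\,g(V)/\varepsilon^2\rceil$ times, and let $\hat p_V$ be the empirical distribution. Then
$$\sum_Vp(V)\,\mathbb E\|\hat p_V-p(\cdot\mid V)\|_1\le\sum_Vp(V)\sqrt{|V|/N_V}=O(\varepsilon).$$

Hence $p(o)\sum_V\hat r(V)\hat p_V$ is at expected $\ell_1$ distance $O(\varepsilon)$ from $p$. We output its normalization, which does not require knowing $p(o)$ and at most doubles the distance. Since $c^2\le n$, the total number of queries is as claimed. ∎

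### A.2. Proof of Proposition 3

Let $\mu$ be the following distribution on assignments. Draw a uniform vertex $v^*$ of $H$, then a uniform assignment that violates $v^*$ and no other vertex. Such assignments exist because $H$ is connected. To *inspect* a vertex is to read the variables on its $d$ edges.

The query complexity of such search problems was studied in [8], and the hardness of Tseitin constraints on expanders is classical [12]. We prove the form we need.

**Lemma 2.** *Let $ds<m/4$. Under $\mu$, an adaptive randomized procedure making at most $s$ inspections inspects $v^*$ with probability at most $ds/m$.*

*Proof.* Let $F$ be a set of fewer than $m/4$ edges. If all components of $H-F$ had at most $m/2$ vertices, some union of them would have between $m/4$ and $m/2$ vertices. This would contradict expansion. So there is a *giant* component with more than $m/2$ vertices. By expansion, it misses at most $|F|$ vertices.

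We may assume the procedure is a deterministic decision tree. Consider a node $\nu$ at which the edges in $F$ have been read. Flipping the variables along a path of $H-F$ moves the violated vertex from one endpoint to the other, bijectively and without changing the values on $F$. Hence the probability of reaching $\nu$ given $v^*=v$ takes the same value $\pi(\nu)$ for all $v$ in the giant component.

The children of $\nu$ share a giant component, which is contained in that of $\nu$. Conditioning on one of its vertices shows that $\pi(\nu)$ is the sum of $\pi$ over the children. So $\pi$ sums to one over the leaves. It follows that $v^*$ lies in the final giant component with probability at least $1-ds/m$. An inspected vertex is isolated, and so lies outside that component. ∎

**The random target.** Arrange the modules in $c/2$ pairs. In each pair, an independent fair bit gives one module the multiplier $\sigma=2$ and the other $\sigma=1$. Each module also receives an independent assignment $\xi\sim\mu$. A switch is on if its literal is true under $\xi$, and off otherwise.

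Start from the nominal weights. In each module, multiply by $\sigma$ the weights of:

- the backbone;
- each junction $t_v$ whose variable is false, and each off switch of a positive literal;
- each switch $z_h$, and each relay $f_h$ with $h<d$, for which the first $h$ literals of its term are all true.

Normalize to obtain $p$. For large $M$, the total weight before normalization is at most $2c^2$.

Set $\beta_0=KM^{-13}$ and $\beta_1=KM^{-3}$. The construction has the following properties.

1. The law of $p$ conditioned on any core does not depend on the hidden data $(\sigma,\xi)$. Indeed, a core is a single point, or lies in one backbone, or contains no multiplied point and no switch.
2. For every provider $S$, the law $p(\cdot\mid S)$ depends only on the hidden data of the modules that $S$ meets. There are at most two of them.
3. An ordinary set returns a point outside its core with probability at most $\beta_0$. This is read from the table.
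4. A switch pair or triple returns a point outside its core with probability at most $\beta_1$. Call a pair *active* if its switch is on, and a triple *active* if its switch is off. For an inactive set, the bound improves to $\beta_0$.
5. If a switch set is active and its term is not satisfied, all its points have the same multiplier. Its conditional law is then given by the nominal weights.

To check property 5 for pairs, let the $h$-th literal be true. If the first $h-1$ literals are true too, then $h<d$, and $f_{h-1},z_h,f_h$ are all multiplied. Otherwise none of them is. In an active triple, all three points are multiplied if the literal is positive, and none is if it is negative.

**Simulating the providers.** We answer queries exactly, while accessing the hidden data in only two ways. We may inspect a vertex in a module, or we may *open* a module, which discloses its $\sigma$ and $\xi$.

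If $S$ has core $R$ and $p(R\mid S)\ge1-\beta$, we can write
$$p(\cdot\mid S)=(1-\beta)\,p(\cdot\mid R)+\beta\,\rho_S,$$
where the residual $\rho_S$ is a probability distribution.

For an ordinary set, take $\beta=\beta_0$. With probability $1-\beta_0$, sample from the core. Otherwise open the modules that the set meets and sample from $\rho_S$.

For a switch set, take $\beta=\beta_1$. With probability $1-\beta_1$, return the core. Otherwise inspect the vertex of the corresponding term, and sample from $\rho_S$ as follows.

- If the term is satisfied, open the module.
- If it is not satisfied and the set is active, $\rho_S$ is known by property 5.
- If it is not satisfied and the set is inactive, $\rho_S$ gives the core mass at least $1-\beta_0/\beta_1$. Return the core with that probability. Otherwise open the module and sample from what remains of $\rho_S$.

Consider a learner making at most $T$ queries. The expected number of inspections is at most $\beta_1T$. The expected number of openings not caused by a satisfied term is at most $2\beta_0T$.

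Let $s=\lfloor m/(100d)\rfloor$, and let $J_i$ be the number of inspections in module $i$. Until that module is opened, its assignment is accessed only through inspections, and everything else can be treated as internal randomness. By Lemma 2, the probability that it is first opened because of a satisfied term is at most $1/100+\mathbb P\{J_i>s\}$. By Markov's inequality, the expected number of opened modules is at most
$$\frac c{100}+\frac{\beta_1T}{s}+2\beta_0T.$$
This is at most $c/50$ when $T\le\kappa cM^{13}=\kappa M^{25}$.

**Conclusion of the proof.** From $\hat p$, guess the bit of each pair by comparing the estimated masses of its two layers $X_0$, with a fixed rule for ties. If neither module of a pair is opened, flipping its bit leaves the whole simulation unchanged. The expected number of wrong guesses is therefore at least
$$\tfrac12\left(\tfrac c2-\tfrac c{50}\right)=0.24\,c.$$

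The two layers differ in true mass by at least $1/(2c)$, so each wrong guess contributes at least $1/(2c)$ to $\|\hat p-p\|_1$. Thus $d_{\rm TV}(\hat p,p)\le1/100$ allows at most $0.04\,c$ wrong guesses. A learner that succeeds with probability $2/3$ makes on average at most $0.04\,c+c/6<0.24\,c$ wrong guesses. This is a contradiction. ∎

### A.3. Proof of Proposition 4

**Lower bound.** We apply the heavy-point construction of [7, Theorem 4.3] to an independent set. Take $h=\lfloor\alpha/2\rfloor$ disjoint pairs in a maximum independent set, and let $\eta=50\varepsilon\le1/2$. For $\omega\in\{\pm1\}^h$, give mass $1/2$ to $*$ and masses $(1\pm\eta\omega_l)/(4h)$ to the two points of pair $l$.

An edge contains at most one point of the support, so its response does not depend on $\omega$. Any other provider contains $*$ and meets at most two pairs. Flipping the sign of a pair that it meets changes its response law by $O(\eta^2/h)$ in $\chi^2$ divergence, and hence in Kullback–Leibler divergence.

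Let $P_\omega$ be the law of a transcript of $T$ queries, and let $\omega^l$ be $\omega$ with sign $l$ flipped. The chain rule gives
$$\frac1h\sum_{l=1}^h\mathrm{KL}(P_\omega\,\|\,P_{\omega^l})\le\frac{KT\eta^2}{h^2}.$$

If $T\le\kappa h^2/\eta^2$, Pinsker's inequality bounds the average total variation distance by $1/20$. For uniform $\omega$, any rule then gets an expected fraction at least $0.475$ of the signs wrong.

However, comparing the two estimated masses in each pair gets a fraction at most $4d_{\rm TV}(\hat p,p)/\eta$ wrong. A successful learner would thus achieve expected fraction at most $0.08+1/3<0.475$.

**Upper bound.** It suffices to reach error $O(\varepsilon)$.

First run a knockout tournament on all points, with $\ell=\lceil\log_2n\rceil$ rounds. A match between $u$ and $v$ makes $O(\log^3n)$ queries to $\{u,v,*\}$ and advances the most frequent point. With probability at least $0.99$, all frequencies are accurate within $1/(12\ell)$. Each winner then weighs at least $1-1/(2\ell)$ times as much as the heaviest point of its match. The final winner $o$ therefore satisfies $r_u:=p(u)/p(o)\le2$ for all $u$.

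We use two kinds of count ratios.

- From $O(n\log n/\varepsilon^2)$ queries to $\{v,o,*\}$, we get $\hat r_v$ with $|\hat r_v-r_v|\le\varepsilon(r_v+1/n)$. This follows from Bernstein's inequality, since $o$ has conditional probability at least $1/5$.
- From $O(\log n/\varepsilon^2)$ queries to an edge $\{u,v\}$, we get an estimate $\hat s$ of $s=p(u)/p(v)$, with the convention $0/0=1$. By Hoeffding's inequality, $|\hat s-s|\le\varepsilon$ whenever $\min\{s,\hat s\}\le4$.

For the analysis, draw all these samples in advance. With probability at least $0.99$, all the bounds hold simultaneously, and we condition on this.

Compute $\hat r_*$, and let $U$ initially contain all vertices. In each round, draw $v$ uniformly from $U$, compute $\hat r_v$, and remove $v$. Then compute $\hat s$ for each neighbor $u\in U$ of $v$. If $\hat s\le4$, and either $\hat s\ge1/4$ or $\hat r_v\le2/n$, remove $u$ and set $\hat r_u=\hat s\,\hat r_v$.

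In that case $r_v\le5r_u$ or $r_v\le3/n$. Hence
$$|\hat r_u-r_u|\le5\varepsilon(r_v+1/n)=O(\varepsilon)(r_u+1/n).$$
Since $\sum_ur_u\ge1$, normalizing $\hat r$ gives error $O(\varepsilon)$ once $U$ is empty.

It remains to count the rounds. Partition the vertices into $J=O(\log n)$ classes: one with $r_u\le1/n$, and dyadic classes above it. A round removes $v$ and every neighbor $u\in U$ of the same class with $r_u\le r_v$.

The graph formed by the edges within classes has independence number at most $\alpha J$. By Turán's theorem, its average degree $\bar d$ on $U$ satisfies $\bar d+1\ge|U|/(\alpha J)$. A round thus removes, in expectation, at least $1+\bar d/2\ge|U|/(2\alpha J)$ vertices.

We stop after $O(\alpha\log^2n)$ rounds, when $U$ is empty with probability at least $0.99$. Each round uses $O(n\log n/\varepsilon^2)$ queries, which proves the bound. ∎

## References

[1] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

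[2] C. Canonne, D. Ron and R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44, 2015.

[3] S. Chakraborty, E. Fischer, Y. Goldhirsh and A. Matsliah. On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 45, 2016.

[4] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

[5] S. Clémençon and P. Laforgue. Statistical learning from biased training samples. *Electronic Journal of Statistics*, 16, 2022.

[6] R. Gill, Y. Vardi and J. Wellner. Large sample theory of empirical distributions in biased sampling models. *Annals of Statistics*, 16, 1988.

[7] J. Kleinberg, A. Saberi, X. Tan and G. Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.

[8] L. Lovász, M. Naor, I. Newman and A. Wigderson. Search problems in the decision tree model. *SIAM Journal on Discrete Mathematics*, 8, 1995.

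[9] G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.

[10] M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[11] G. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[12] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34, 1987.

[13] Y. Vardi. Empirical distributions in selection bias models. *Annals of Statistics*, 13, 1985.

[14] A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[15] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
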